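# Relaxing Unconfoundedness Beyond Monotonic Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Masten, Poirier, and Ren (2025) show that, under $c$-dependence, bounds on the cdfs of the potential outcomes determine the sharp bounds on every parameter that respects first-order stochastic dominance. This paper shows that their theorem is the first level of a hierarchy. For each $s\ge1$, I give a class of parameters whose sharp bounds are determined by closed form bounds on the probabilities of sets with at most $s$ endpoints. For smooth parameters the classification is exact: these probabilities always suffice if and only if the influence function crosses each level at most $s$ times. At $s=2$ I obtain sharp bounds on effects on the variance, interquantile ranges, and the Gini coefficient. The lower Gini bound solves a nonconvex problem, yet it is given exactly by an optimal transport problem in the plane. The results allow arbitrary covariates, hold under both marginal and joint $c$-dependence, and include the marginal sensitivity model.

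## 1 Introduction

Researchers often ask whether a treatment changes the inequality or riskiness of an outcome. With observational data, they also want to know whether the answer survives a moderate failure of unconfoundedness. Masten, Poirier, and Ren (2025), henceforth MPR, provide a general class of relaxations for such sensitivity analyses. Their Theorems 1–3 show that the pointwise cdf bounds are attainable and therefore give sharp bounds on all monotonic parameters. Measures of dispersion and shape are not monotonic. For these, the cdf bounds lose information, because many cdfs lying between them violate the assumption. Optimizing directly over latent propensity scores loses nothing, but it is a search over functions of the outcome and all covariates, and it is often nonconvex.

This paper makes three contributions.

First, I extend MPR's Theorem 3 to parameters of any finite *order* $s$ (Theorems 1 and 2). Order 1 contains their class. Order 2 contains all parameters that respect mean-preserving spreads. The sharp bounds equal the extrema of the parameter over a set described by explicit inequalities, one for each set with at most $s$ endpoints. This outer set can be strictly larger than the identified set, and no convexity of the parameter is required.

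Second, I prove a converse (Theorem 3). If the influence function of a smooth parameter crosses some level more than $s$ times, then two populations can share all of these inequalities and still have different sharp bounds. This happens at every nontrivial level of the sensitivity parameter.

Third, I solve the second level for its leading examples. For rank-dependent parameters with one sign change, each sharp bound equals the plug-in bound from MPR's quantile bounds, corrected by the value of a transport problem (Theorem 4). For bounded outcomes, one minimum cut computes it to any given accuracy, on a graph whose size does not depend on the covariates.

Sections 2 and 3 give the model. Section 4 contains the general results and section 5 the explicit bounds. Section 6 concludes. Proofs are in the appendices.

### Related Literature

The relaxations studied here are MPR's. They contain the marginal sensitivity model (MSM) of Tan (2006) and the conditional $c$-dependence of Masten and Poirier (2018). Dorn and Guo (2023) and Dorn, Guo, and Kallus (2024) derive sharp bounds on means under the MSM. Lemmas 1 and 2 below adapt their arguments and MPR's, and I claim no novelty for them. Frauen, Melnychuk, and Feuerriegel (2023) bound monotonic functionals, while Frauen et al. (2024) approximate bounds on general functionals with neural networks. More recently, Wang (2026) obtains cdf envelopes for transported quantile effects, and Olivas-Martinez and Tchetgen Tchetgen (2026) bound means using an instrument. To my knowledge, this literature contains neither the hierarchy, nor its converse, nor the transport formula.

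The closest work on non-monotonic parameters concerns incomplete data. Stoye (2010) bounds spread parameters using the most compressed and most dispersed distributions in an identified set. Banks, Glinnan, and Komarova (2025) bound inequality indices with interval data, and note that the lower Gini bound is in general a nonconvex problem. Neither paper treats bounded selection odds conditional on covariates.

Several tools are borrowed. The bounds on probabilities form a capacity in the sense of Choquet (1954) and Strassen (1965). Asking which inequalities can be dropped is in the spirit of Galichon and Henry (2011), although here the answer depends on the parameter. Counting crossings is classical in moment problems (Karlin and Studden 1966). Machina (1982) relates stochastic dominance to the shape of influence functions. The proof of Theorem 2 uses a Frank and Wolfe (1956) step. Section 5 uses the extension formula of McShane (1934), the duality theorem of Kellerer (1984), and the minimum cut reductions of Picard (1976) and Hochbaum and Naor (1994).

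#### Notation

A distribution on $\mathbb R$ and its cdf share a symbol, and $Q_F(u)=\inf\{y:F(y)\ge u\}$. All sets, and all functions of outcomes, ranks and covariates, are Borel. For a set $A$ of pairs, $A_v=\{y:(y,v)\in A\}$. Convergence of distributions is setwise: $G_n\to G$ means $G_n(A)\to G(A)$ for every $A$. A functional is *continuous* if it is continuous along such sequences.

## 2 Setup and Target Parameters

Let $X\in\{0,1\}$ be the treatment, $(Y_1,Y_0)$ real potential outcomes, and $W$ a vector of covariates. The distribution of $(Y,X,W)$ is known, where $Y=Y_X$. Write $p_{x|w}=\mathbb P(X=x\mid W=w)$, and let $\mu_{x,w}$ be the distribution of $Y$ given $(X,W)=(x,w)$.

**Assumption 1.** $0<p_{1|w}<1$ for all $w$.

Fix a random vector $V=\xi(X,W)$, and let $F_x$ be the distribution of $(Y_x,V)$. The target is a real parameter $\theta(F_1,F_0)$. The choice $V=W$ gives functionals of the conditional distributions, and $V=X$ gives effects on the treated. The leading case is constant $V$, where $F_x$ is simply the distribution of $Y_x$. The following examples are of this kind. Each defines a treatment effect $\theta(F_1)-\theta(F_0)$.

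**Example 1** (Moments). The variance, skewness, or kurtosis of $F$.

**Example 2** (Interquantile Ranges). $Q_F(\tau')-Q_F(\tau)$. The corresponding effect is $\text{QTE}(\tau')-\text{QTE}(\tau)$, which measures how quantile treatment effects vary.

**Example 3** (Rank-Dependent Parameters). For a bounded function $J$,
$$\theta_J(F)=\int_0^1J(u)Q_F(u)\,du .$$
Say that $J$ *changes sign at most $k$ times* if $[0,1]$ can be split into $k+1$ intervals, on each of which $J\ge0$ or $J\le0$.

**Example 4** (Inequality Indices). Lorenz ordinates, the Theil index, and the Gini coefficient $\theta_{2u-1}(F)/\theta_1(F)$.

None of these is monotonic in general.

## 3 Relaxing Unconfoundedness

Fix bound functions with $0<\underline c(w)\le p_{1|w}\le\overline c(w)<1$. MPR consider two assumptions.

**Assumption 2** (Marginal $c$-dependence). $\mathbb P(X=1\mid Y_x,W)\in[\underline c(W),\overline c(W)]$ almost surely, for $x=0,1$.

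**Assumption 3** (Joint $c$-dependence). $\mathbb P(X=1\mid Y_1,Y_0,W)\in[\underline c(W),\overline c(W)]$ almost surely.

Let $\underline\Lambda(w)\le1\le\overline\Lambda(w)$ be the odds of $\underline c(w)$ and of $\overline c(w)$, each divided by the odds of $p_{1|w}$. The MSM is the case $(\underline\Lambda,\overline\Lambda)=(1/\Lambda,\Lambda)$. Put
$$(\underline\lambda_0,\overline\lambda_0)=(\underline\Lambda,\overline\Lambda),\qquad(\underline\lambda_1,\overline\lambda_1)=(1/\overline\Lambda,1/\underline\Lambda).$$
Let $\mathcal L_x$ be the set of functions $\lambda(y,w)\in[\underline\lambda_x(w),\overline\lambda_x(w)]$ with $\int\lambda(y,w)\,\mu_{x,w}(dy)=1$ for almost every $w$. Such a function is a candidate density for the unobserved distribution of $Y_x$ relative to the observed one. It generates
$$F^\lambda(A)=\mathbb E\Big[p_{x|W}\,\mu_{x,W}(A_{\xi(x,W)})+p_{1-x|W}\int_{A_{\xi(1-x,W)}}\lambda(y,W)\,\mu_{x,W}(dy)\Big].$$
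Let $\mathcal I_x=\{F^\lambda:\lambda\in\mathcal L_x\}$.

**Lemma 1.** Under Assumption 1 and either Assumption 2 or 3, the identified set for $(F_1,F_0)$ is $\mathcal I_1\times\mathcal I_0$.

From here on I maintain Assumption 1 and either Assumption 2 or 3.

## 4 General Identification Results

### 4.1 Bounds on Marginal Distributions

Let $g_{x,w}(r)=\min\{\overline\lambda_x(w)r,\ 1-\underline\lambda_x(w)(1-r)\}$, and define
$$\overline P_x(A)=\mathbb E\Big[p_{x|W}\,\mu_{x,W}(A_{\xi(x,W)})+p_{1-x|W}\,g_{x,W}\big(\mu_{x,W}(A_{\xi(1-x,W)})\big)\Big].\tag{1}$$
This is the sharp upper bound on $F_x(A)$, by Lemma 2 below. For constant $V$ and $x=1$ it reads
$$\overline P_1(A)=\mathbb E\min\Big\{\frac{p_{1|W}}{\underline c(W)}\mu_{1,W}(A),\ 1-\frac{p_{1|W}}{\overline c(W)}\big(1-\mu_{1,W}(A)\big)\Big\}.$$
MPR's cdf bounds are the values of (1) on half-lines. With $V$ constant they are $\overline F_x(y)=\overline P_x((-\infty,y])$ and $\underline F_x(y)=1-\overline P_x((y,\infty))$.

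**Definition 1** (Order of Sets and Functions). A set $A\subseteq\mathbb R$ has *order $s$* if there are no points $y_0<\dots<y_{s+1}$ lying alternately inside and outside $A$. A set of pairs $(y,v)$ has order $s$ if all of its sections $A_v$ do. A function $\phi(y,v)$ has order $s$ if $\{\phi>t\}$ has order $s$ for every $t$.

Thus "order $s$" means at most $s$ endpoints, or at most $s$ crossings of each level. Half-lines have order 1. Intervals and their complements have order 2. Order is preserved by complements and by pointwise limits of indicators. Hence if $\phi$ has order $s$, so does $-\phi$.

For $s\ge1$, define the convex set of distributions
$$\mathcal O_x^s=\{G:\ G(A)\le\overline P_x(A)\text{ for every }A\text{ of order }s\}.$$
Call $\phi$ *admissible* if $\int_0^\infty\overline P_x(|\phi|>t)\,dt<\infty$. Bounded functions are admissible.

**Lemma 2.**

1. Every $F\in\mathcal I_x$ satisfies $F\le\overline P_x$. For each $\phi$ there is $F_\phi\in\mathcal I_x$ with $F_\phi(\phi>t)=\overline P_x(\phi>t)$ for all $t$.
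2. If $\phi$ is admissible and has order $s$, then $G\mapsto\int\phi\,dG$ is finite and continuous on $\mathcal O^s_x$, and is maximized at $F_\phi$.
3. $\mathcal I_x$ is convex and sequentially compact.

Part 1 gives $\mathcal I_x\subseteq\dots\subseteq\mathcal O_x^2\subseteq\mathcal O_x^1$. It also shows that $\phi$ is admissible exactly when $\sup_{F\in\mathcal I_x}\int|\phi|\,dF<\infty$.

An *$s$-cone* is a convex cone $K$ of admissible functions, all of order $s$. Write $F\succeq_KG$ if $\int\phi\,dF\ge\int\phi\,dG$ for all $\phi\in K$.

**Theorem 1.** For every $G\in\mathcal O_x^s$ and every $s$-cone $K$, there are $F^-,F^+\in\mathcal I_x$ with $F^+\succeq_KG\succeq_KF^-$.

For the cone of nondecreasing functions, one may take $F^\pm$ to be MPR's cdf bounds, whatever $G$ is. For other cones $F^\pm$ depend on $G$.

### 4.2 Bounds on Parameters of Finite Order

An *influence function* of $\theta:\mathcal O_x^s\to\mathbb R$ at $G$ is an admissible $\phi_G$ such that, for all $H\in\mathcal O^s_x$,
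$$\lim_{r\downarrow0}\frac{\theta(G+r(H-G))-\theta(G)}{r}=\int\phi_G\,d(H-G).$$

**Definition 2** (Order of a Parameter). The parameter $\theta:\mathcal O^s_x\to\mathbb R$ has *order $s$* if at least one of the following holds.

- (i) For some $s$-cone $K$, $F\succeq_KG$ implies $\theta(F)\ge\theta(G)$.
- (ii) $\theta$ is a uniform limit of continuous parameters, each of which has an influence function of order $s$ at every $G$.

In (ii) the influence functions need not lie in a common $s$-cone. If $\theta$ has order $s$, so does $-\theta$.

**Theorem 2.** Suppose $\theta:\mathcal O^s_1\times\mathcal O^s_0\to\mathbb R$ has order $s$ in each argument when the other is held fixed. Then the identified set for $\theta(F_1,F_0)$ has the same convex hull as
$$\big\{\theta(G_1,G_0):\ G_1\in\mathcal O_1^s,\ G_0\in\mathcal O_0^s\big\}.$$
If $\theta$ is also continuous along line segments in each argument, the identified set equals this set and is an interval.

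The next lemma shows the scope of the theorem. In parts 2–4, $V$ is constant.

**Lemma 3.**

1. A parameter that is monotonic in first-order stochastic dominance conditional on $V$ has order 1.
2. If $|y|$ is admissible, a parameter that is monotonic in mean-preserving spreads has order 2.
3. Any function of the values of the cdf at $s$ fixed points has order $s$. If $|y|^s$ is admissible, so does any function of the first $s$ moments.
4. If $|y|$ is admissible and $J$ changes sign at most $s-1$ times, then $\theta_J$ has order $s$.

Take $s=1$ and $V=W$. Then $\mathcal O^1_x$ consists of the distributions with the observed marginal for $W$ whose conditional cdfs lie between MPR's bounds for almost every $w$. A monotonic parameter is extremized at those bounds, so Theorem 2 returns MPR's Theorem 3. Parameters at a single $w$ are covered by treating $W$ as degenerate at $w$.

Part 2 covers the variance and Example 4 whenever these parameters are well defined. Part 3 places skewness at order 3 and kurtosis at order 4.

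### 4.3 The Order Cannot Be Reduced

Let $V$ be constant and let outcomes lie in a compact interval $\mathcal Y$. Call a parameter $\theta$, defined on all distributions on $\mathcal Y$, *smooth* if it is continuous, it has a bounded influence function $\phi_G$ at every $G$, and $G\mapsto\phi_G(y)$ is continuous for each $y$.

**Theorem 3.** Let $\theta$ be smooth. Fix $x$, $s\ge1$, and constants $0<\underline c<p<\overline c<1$. The following are equivalent.

- (a) $\phi_G$ has order $s$ for every $G$.
- (b) For every distribution of observables and all bound functions, the identified set for $\theta(F_x)$ is $\theta(\mathcal O^s_x)$.
- (c) Among distributions of observables with propensity score $p$ and bound functions $(\underline c,\overline c)$, the sharp upper bound on $\theta(F_x)$ depends only on the values of $\overline P_x$ on sets of order $s$.

So when (a) fails, no formula that uses only these probabilities can be sharp. This remains true if attention is restricted to the MSM with one fixed $\Lambda>1$. At $s=1$, the theorem says that the unconditional cdf bounds determine the sharp bounds exactly when every influence function is monotone.

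**Corollary 1.** For continuous $J$, statements (b) and (c) hold for $\theta_J$ if and only if $J$ changes sign at most $s-1$ times.

In particular, every level of the hierarchy is needed.

## 5 Analytical Bounds on Treatment Effect Parameters

Let $V$ be constant. By Lemma 1, the sharp upper bound on $\theta(F_1)-\theta(F_0)$ is the upper bound on $\theta(F_1)$ minus the lower bound on $\theta(F_0)$, and conversely for the lower bound. I therefore treat one potential outcome and drop the subscript $x$. Define
$$d(a,b)=\begin{cases}\overline P((a,b])&\text{if }a\le b,\\ \overline P(\mathbb R\setminus(b,a])-1&\text{if }a>b.\end{cases}$$
By Lemma 2, $d(a,b)=\max_{F\in\mathcal I}\{F(b)-F(a)\}$. Hence $d$ obeys the triangle inequality. Call $H:\mathbb R\to\mathbb R$ *$d$-Lipschitz* if $H(b)-H(a)\le d(a,b)$ for all $a,b$.

**Lemma 4.** $\mathcal O^2$ is the set of $d$-Lipschitz functions with limits $0$ at $-\infty$ and $1$ at $+\infty$. The functions $y\mapsto t+d(a,y)$ and $y\mapsto t-d(y,b)$ are $d$-Lipschitz. So is any finite-valued pointwise infimum or supremum of $d$-Lipschitz functions.

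Closure under infima is what makes the second level solvable.

### 5.1 The Variance (Example 1)

**Proposition 1.** If $y^2$ is admissible, the identified set for the variance is
$$\Big[\ \inf_t\int_0^\infty2r\big\{1-\overline P((t-r,t+r))\big\}dr,\ \ \inf_t\int_0^\infty2r\,\overline P(\mathbb R\setminus[t-r,t+r])\,dr\ \Big].$$

This combines Lemma 2 with the variance envelope argument of Walley (1991).

### 5.2 Interquantile Ranges (Example 2)

For distinct $\tau,\tau'\in(0,1)$, let
$$\Delta(\tau,\tau')=\inf\big\{b-a:\ \underline F(a)<\tau,\ \ \overline F(b)\ge\tau',\ \ d(a,b)>\tau'-\tau\big\}.$$

**Proposition 2.** The infimum and supremum of $Q_F(\tau')-Q_F(\tau)$ over $\mathcal I$ are $\Delta(\tau,\tau')$ and $-\Delta(\tau',\tau)$.

For illustration, take no covariates, $p_1=1/2$, uniform outcomes on $[0,1]$, and the MSM with $\Lambda=2$. The cdf bounds give $Q_F(0.6)-Q_F(0.4)\in[0,7/15]$. The sharp bounds are $[2/15,4/15]$.

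### 5.3 Rank-Dependent Parameters and the Gini Coefficient (Examples 3 and 4)

Let $|y|$ be admissible. Write $\underline Q=Q_{\overline F}$ and $\overline Q=Q_{\underline F}$ for MPR's quantile bounds, and $J^\pm$ for the positive and negative parts of $J$. The quantile bounds give the valid upper bound
$$U(J)=\int_0^1\big(J^+\overline Q-J^-\underline Q\big)\,du .$$
It ignores that raising one quantile limits how far another can be lowered. To account for this, consider the band between the cdf bounds,
$$Z=\{(y,u):\underline F(y)<u\le\overline F(y)\},$$
which has finite area. Write $(a,u)\to(b,u')$ if $u'-u\ge d(a,b)$. Let $\alpha^\pm$ be the measures on $Z$ with Lebesgue densities $J^\pm(u)$. Define the largest mass that can be transported along this relation:
$$M(J)=\sup\big\{\pi(Z\times Z):\ \pi\text{ is concentrated on }\{z\to z'\},\ \ \pi_1\le\alpha^+,\ \ \pi_2\le\alpha^-\big\}.$$
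Here $\pi$ is a nonnegative measure with marginals $\pi_1$ and $\pi_2$. This is a linear program.

**Theorem 4.** Let $|y|$ be admissible and let $J$ change sign at most once.

1. The identified set for $\theta_J$ is $\big[\,M(-J)-U(-J),\ \ U(J)-M(J)\,\big]$.
2. Suppose $Y\ge0$ and $\overline F$ has positive mean, and let $J_\gamma(u)=2u-1-\gamma$. The identified set for the Gini coefficient is $[\underline\gamma,\overline\gamma]$, where $\underline\gamma$ is the unique solution of $U(-J_\gamma)=M(-J_\gamma)$ and $\overline\gamma$ is the unique solution of $U(J_\gamma)=M(J_\gamma)$.

If $J\ge0$, both corrections vanish and part 1 gives MPR's bounds. For $J(u)=2u-1$ we have $\theta_J(F)=\int F(1-F)\,dy$. The lower bound then minimizes a concave functional, and the theorem gives its global minimum. Part 2 uses the device of Dinkelbach (1967), as do Banks, Glinnan, and Komarova (2025).

For computation, suppose $Y\in[0,1]$ and put $\Psi(t)=\int_t^1J(u)\,du$. Fix $n$ and $\eta\ge1/n$, and let $y_i=i/n$ for $i=-1,\dots,n$. Choose integers $D_{ij}$ with $0\le D_{ij}/n-d(y_i,y_j)\le\eta$. Define
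$$B_n=\max\Big\{\frac1n\sum_{i=0}^{n-1}\Psi(k_i/n):\ k_i\in\{0,\dots,n\},\ k_{-1}=0,\ k_n=n,\ k_j-k_i\le D_{ij}\text{ for all }i,j\Big\}.$$

**Proposition 3.** If $J$ changes sign at most once, then $|B_n-\max_{\mathcal I}\theta_J|\le(\eta+1/n)\sup|J|$. The value $B_n$ can be computed by one minimum cut in a graph with $O(n^2)$ nodes.

The covariates enter only through the numbers $d(y_i,y_j)$, and these need only be known to accuracy $\eta$.

## 6 Conclusion

Under $c$-dependence, the number of times a smooth parameter's influence function crosses a level determines which probability bounds are needed to bound it sharply. One crossing gives MPR's theory. Two crossings cover the standard measures of dispersion and inequality.

Three questions are not settled here. For $s\ge3$, I give an exact reduction but no analogue of the transport formula. Parameters that depend on the copula of the potential outcomes are outside the scope of the results. Finally, Proposition 3 shows that the bounds are stable under errors in $d$, but I do not develop inference.

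## A Proofs for Section 3

**Proof of Lemma 1.** Fix $w$. Let $N_j$ be the distribution of a random vector given $(X,W)=(j,w)$. By Bayes' rule, the probability of treatment given that vector and $W=w$ lies in $[\underline c,\overline c]$ almost surely if and only if
$$\underline\Lambda N_0\le N_1\le\overline\Lambda N_0.\tag{2}$$
Apply this to $Y_x$, for which $N_x=\mu_{x,w}$. Assumption 2 then says that $N_{1-x}$ has a density $\lambda_x\in\mathcal L_x$ with respect to $\mu_{x,w}$. Assumption 3 implies Assumption 2. So under either assumption $F_x\in\mathcal I_x$.

Conversely, take $\lambda_x\in\mathcal L_x$ for $x=0,1$. Put $N^x_x=\mu_{x,w}$ and $N^x_{1-x}=\lambda_x\mu_{x,w}$, so that $(N_0^x,N_1^x)$ satisfies (2). It suffices to construct distributions $N_0,N_1$ for $(Y_1,Y_0)$ that have these marginals and satisfy (2).

If $\underline\Lambda=1$ or $\overline\Lambda=1$, then $\lambda_x=1$ almost everywhere, and we take $N_0=N_1=\mu_{1,w}\otimes\mu_{0,w}$. Otherwise define probability measures $R_x,S_x$ and a weight $\rho$ by
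$$R_x=\frac{N^x_1-\underline\Lambda N^x_0}{1-\underline\Lambda},\qquad S_x=\frac{\overline\Lambda N^x_0-N^x_1}{\overline\Lambda-1},\qquad\rho=\frac{1-\underline\Lambda}{\overline\Lambda-\underline\Lambda}.$$
Set
$$N_0=\rho\,R_1\otimes R_0+(1-\rho)\,S_1\otimes S_0,\qquad N_1=\overline\Lambda\rho\,R_1\otimes R_0+\underline\Lambda(1-\rho)\,S_1\otimes S_0 .$$
These satisfy (2), and substitution shows that their marginals are $N_j^x$. The construction is measurable in $w$. It reproduces the observed distribution and satisfies Assumption 3, hence also Assumption 2. ∎

## B Proofs for Section 4

I drop the subscript $x$ where possible.

**Proof of Lemma 2.** *Part 1.* For $B\subseteq\mathbb R$ and $\lambda\in\mathcal L$, we have $\int_B\lambda\,d\mu_w\le\overline\lambda\mu_w(B)$ and $\int_{B^c}\lambda\,d\mu_w\ge\underline\lambda(1-\mu_w(B))$. Thus $\int_B\lambda\,d\mu_w\le g_w(\mu_w(B))$, which gives $F^\lambda\le\overline P$.

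For attainment, let $\zeta(y)=\phi(y,\xi(1-x,w))$ and define
$$T(y,r)=\mu_w(\zeta>\zeta(y))+r\,\mu_w(\zeta=\zeta(y)),\qquad\lambda(y,w)=\int_0^1g_w'(T(y,r))\,dr .$$
Here $g'_w\in[\underline\lambda,\overline\lambda]$ is the right derivative, or the left derivative at $1$. Under $\mu_w\otimes\text{Unif}(0,1)$, the distributional transform $T$ is uniform on $(0,1)$ (Rüschendorf 2009). The event $\{\zeta>t\}$ is contained in $\{T\le\mu_w(\zeta>t)\}$ and has the same probability. Hence
$$\int_{\{\zeta>t\}}\lambda\,d\mu_w=\int_0^{\mu_w(\zeta>t)}g_w'=g_w(\mu_w(\zeta>t)),$$
and likewise $\int\lambda\,d\mu_w=g_w(1)=1$. Take $F_\phi=F^\lambda$.

*Part 2.* For $G\in\mathcal O^s$, the sets $\{\phi>t\}$ and $\{\phi<-t\}$ have order $s$. So $G(|\phi|>t)\le2\overline P(|\phi|>t)$. If $\phi_n$ is $\phi$ truncated at $\pm n$, it follows that
$$\sup_{G\in\mathcal O^s}\int|\phi-\phi_n|\,dG\le2\int_n^\infty\overline P(|\phi|>t)\,dt\to0.\tag{3}$$
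This gives finiteness and continuity. Also $G(\phi>t)\le F_\phi(\phi>t)$ for all $t$, so $\int\phi\,dG\le\int\phi\,dF_\phi$.

*Part 3.* Let $m(dy,dw)=\mu_w(dy)\,\mathbb P(W\in dw)$. The set $\mathcal L$ is convex, closed and bounded in $L^1(m)$. It is uniformly integrable, since $\int_{\{\lambda>n\}}\lambda\,dm\le\mathbb P(\overline\lambda(W)>n)$. By the Dunford–Pettis and Eberlein–Šmulian theorems, it is weakly compact and weakly sequentially compact. For bounded $\phi$, the map $\lambda\mapsto\int\phi\,dF^\lambda$ is affine and weakly continuous. Part 3 follows by taking indicators. ∎

**Proof of Theorem 1.** For $\phi\in K$, let $C_\phi=\{\lambda\in\mathcal L:\int\phi\,d(F^\lambda-G)\ge0\}$. By (3), the map $\lambda\mapsto\int\phi\,dF^\lambda$ is weakly continuous, so $C_\phi$ is weakly compact.

Suppose $C_{\phi_1}\cap\dots\cap C_{\phi_n}$ is empty. Then the compact convex set $\{(\int\phi_i\,d(F^\lambda-G))_{i\le n}:\lambda\in\mathcal L\}$ misses the nonnegative orthant. Strict separation gives $a_i\ge0$ such that $\phi=\sum_ia_i\phi_i$ satisfies $\int\phi\,dF^\lambda<\int\phi\,dG$ for every $\lambda\in\mathcal L$. But $\phi\in K$, so this contradicts Lemma 2.2.

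By compactness, some $\lambda$ lies in every $C_\phi$. Take $F^+=F^\lambda$. To obtain $F^-$, apply the same argument to the $s$-cone $-K$. ∎

**Proof of Theorem 2.** First consider a parameter $\theta$ of one argument that has order $s$. I claim that
$$\text{for each }G\in\mathcal O^s\text{ there are }F^\pm\in\mathcal I\text{ with }\theta(F^-)\le\theta(G)\le\theta(F^+).\tag{4}$$
Under (i), this follows from Theorem 1.

Under (ii), let $\tilde\theta$ be one of the approximating parameters and fix $\varepsilon>0$. By Lemma 2.3, the continuous function
$$\Theta(t,F)=\tilde\theta\big(tG+(1-t)F\big)-\varepsilon t$$
attains its maximum over $[0,1]\times\mathcal I$, say at $(t,F)$. Let $H=tG+(1-t)F\in\mathcal O^s$, and let $\phi$ be an influence function of $\tilde\theta$ at $H$ of order $s$. For $r\in(0,1)$,
$$(1-r)H+rF_\phi=t_rG+(1-t_r)F_r,$$
where
$$t_r=(1-r)t,\qquad F_r=\frac{(1-r)(1-t)F+rF_\phi}{1-t_r}\in\mathcal I .$$
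The inequality $\Theta(t_r,F_r)\le\Theta(t,F)$ reads
$$\tilde\theta(H+r(F_\phi-H))-\tilde\theta(H)+\varepsilon rt\le0 .$$
Divide by $r$ and let $r\downarrow0$ to get $\int\phi\,d(F_\phi-H)+\varepsilon t\le0$. The integral is nonnegative by Lemma 2.2, so $t=0$. Therefore
$$\tilde\theta(F)=\Theta(0,F)\ge\Theta(1,F)=\tilde\theta(G)-\varepsilon .$$
Let $\varepsilon\downarrow0$ and pass to the uniform limit. This gives $\sup_{\mathcal I}\theta\ge\theta(G)$. As a uniform limit, $\theta$ is continuous, so the supremum is attained at some $F^+$. The same argument for $-\theta$ gives $F^-$, and (4) is proved.

Now take $(G_1,G_0)\in\mathcal O_1^s\times\mathcal O_0^s$. Apply (4) to the first argument and then to the second. This yields a pair in $\mathcal I_1\times\mathcal I_0$ at which $\theta$ is at least $\theta(G_1,G_0)$, and another at which it is at most that value. Lemma 1 and the inclusion $\mathcal I_x\subseteq\mathcal O^s_x$ give the first claim.

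Under continuity along segments, convexity of $\mathcal I_x$ and the intermediate value theorem show that $\theta(\mathcal I_1\times\mathcal I_0)$ is an interval. It therefore equals its convex hull, which gives the second claim. ∎

**Proof of Lemma 3.** *Part 1.* Let $K$ consist of the bounded functions that are nondecreasing in $y$. All members of $\mathcal O^1$ have the same marginal for $V$, because $\mathbb R\times B$ and its complement have order 1 and $\overline P(\mathbb R\times B)=\mathbb P(V\in B)$. Testing with $1(y>q)1(v\in B)$ for rational $q$ shows that $F\succeq_KG$ implies conditional stochastic dominance almost surely.

*Part 2.* Let $K$ be generated by $\pm y$ and the functions $(y-k)^+$. Its members are convex, so their lower level sets are intervals. The relation $F\succeq_KG$ says that $F$ is a mean-preserving spread of $G$.

*Part 3.* Let $K$ be the linear span of the $s$ indicators, or the space of polynomials of degree at most $s$. A member of the first space is constant on each of $s+1$ intervals. If a member $\phi$ of the second did not have order $s$, then $\phi-t$ would have strictly alternating signs at $s+2$ points for some $t$, which is impossible. Since $K=-K$, the relation $F\succeq_KG$ forces the relevant probabilities or moments to agree.

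*Part 4.* Let $\Psi(t)=\int_t^1J$. Since $y<Q_G(u)$ if and only if $G(y)<u$, Fubini's theorem gives
$$\theta_J(H)-\theta_J(G)=\int\{\Psi(H(y))-\Psi(G(y))\}\,dy.\tag{5}$$
For $G,H\in\mathcal O^1$, the integrand is bounded in absolute value by $\sup|J|\,(\overline F-\underline F)$, which is integrable. So $\theta_J$ is continuous.

If $J$ is continuous, differentiating (5) along a segment gives $-\int J(G)(H-G)\,dy=\int\phi_G\,d(H-G)$, where
$$\phi_G(y)=\int_0^yJ(G(r))\,dr.\tag{6}$$
This function is admissible and continuous. It is monotone on each of at most $s$ consecutive intervals covering $\mathbb R$, so it has order $s$.

For general $J$, choose uniformly bounded continuous $J_n\to J$ almost everywhere, having the same weak sign as $J$ on each interval of the partition. Then
$$\sup_{G\in\mathcal O^1}|\theta_{J_n}(G)-\theta_J(G)|\le\int_0^1|J_n-J|\,\big(|Q_{\overline F}|+|Q_{\underline F}|\big)\,du\to0 .\qquad∎$$

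**Proof of Theorem 3.** Members of $\mathcal O^s$ are supported on $\mathcal Y$. Extending $\phi_G$ by constants beyond the endpoints of $\mathcal Y$ preserves its order. So (a) implies (b) by Theorem 2. Clearly (b) implies (c). Suppose now that (a) fails at $G$. I construct a counterexample to (c).

*Step 1: an alternating set.* There are points $y_0<\dots<y_{s+1}$ and a level $t$ such that $\phi_G>t$ and $\phi_G\le t$ alternate along them. Raising $t$ slightly makes all inequalities strict. Let $S$ be the set of these points, and $A=\{y\in S:\phi_G(y)>t\}$.

The constants $(\underline c,p,\overline c)$ give constants $\underline\lambda<1<\overline\lambda$. The function $g$ is affine on each side of a strictly concave kink at $\tau=(1-\underline\lambda)/(\overline\lambda-\underline\lambda)\in(0,1)$.

Choose a distribution $\nu$ on $S$ with all masses positive, with $\nu(A)=\tau$, and with $\nu(B)\ne\tau$ for every $B\subseteq S$ other than $A$ and $S\setminus A$. This is possible because, on the affine space $\{\nu(S)=1,\nu(A)=\tau\}$, the map $\nu\mapsto\nu(B)$ is constant only for $B\in\{\emptyset,A,S\setminus A,S\}$. Only finitely many proper affine subspaces must therefore be avoided.

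Pick $a\in A$ and $a'\in S\setminus A$, and put $\nu_\pm=\nu\pm\kappa(\delta_a-\delta_{a'})$. Take $\kappa>0$ smaller than all the masses of $\nu$ and than $|\nu(B)-\tau|$ for all $B\notin\{A,S\setminus A\}$.

*Step 2: two populations.* Let $W=(W_1,W_2)$ have independent components. Here $W_2\sim G$, while $W_1=0$ with probability $1-\varepsilon$ and $W_1=\pm1$ with probability $\varepsilon/2$ each. Let $X$ be independent of $W$ with mean $p$. When $W_1=0$, set $Y=W_2$. When $W_1=\pm1$, draw $Y$ independently of $(X,W_2)$, from $\nu$ in the first population and from $\nu_\pm$ in the second. Primes will denote the second population.

Write $q=\mathbb P(X=1-x)$. Then $\mathcal I$ consists of the distributions
$$(1-\varepsilon)G+\varepsilon\{(1-q)\nu+q\lambda\nu\},\qquad\lambda:S\to[\underline\lambda,\overline\lambda],\quad\textstyle\int\lambda\,d\nu=1 .$$
Since $\nu_++\nu_-=2\nu$, we have $\mathcal I'\subseteq\mathcal I$. By (1),
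$$\overline P(B)-\overline P'(B)=\varepsilon q\Big\{g(\nu(B))-\tfrac12g(\nu_+(B))-\tfrac12g(\nu_-(B))\Big\}.$$
This is positive for $B=A$. It is zero unless $B\cap S$ equals $A$ or $S\setminus A$, and no such $B$ has order $s$. So $\overline P$ and $\overline P'$ agree on all sets of order $s$.

*Step 3: the upper bounds differ.* By smoothness, for small $\varepsilon$ every $F\in\mathcal I$ has $\phi_F>t$ on $A$ and $\phi_F<t$ on $S\setminus A$. Let $\lambda^*$ equal $\overline\lambda$ on $A$ and $\underline\lambda$ on $S\setminus A$. It is feasible because $\nu(A)=\tau$. Let $F^*$ be the distribution it generates.

By Lemma 2.3, $\theta$ has a maximizer $F$ on $\mathcal I$, generated by some $\lambda$. The first-order condition gives
$$0\ge\int\phi_F\,d(F^*-F)=\varepsilon q\int(\phi_F-t)(\lambda^*-\lambda)\,d\nu .$$
The last integrand is nonnegative, and it is positive wherever $\lambda\ne\lambda^*$. Hence $F^*$ is the unique maximizer on $\mathcal I$.

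But $F^*(A)=\overline P(A)>\overline P'(A)$, so $F^*\notin\mathcal I'$. The maximum over $\mathcal I'\subseteq\mathcal I$ is attained, so it is strictly smaller. Thus (c) fails. ∎

**Proof of Corollary 1.** By (5) and (6), $\theta_J$ is smooth. If $J$ changes sign at most $s-1$ times, (a) holds by the proof of Lemma 3.4. Otherwise $J$ has strictly alternating signs at some $0<u_0<\dots<u_s<1$. Let $G$ be supported on points $y_0<\dots<y_{s+1}$ of $\mathcal Y$, with $G(y_i)=u_i$ and $y_{i+1}-y_i$ proportional to $1/|J(u_i)|$ for $i\le s$. By (6), $\phi_G$ alternates between two values along these points. So (a) fails. ∎

## C Proofs for Section 5

**Proof of Lemma 4.** Members of $\mathcal O^2$ are $d$-Lipschitz by the definition of $d$. Conversely, let $H$ be $d$-Lipschitz with limits $0$ and $1$.

By dominated convergence in (1), $\overline P$ is continuous under pointwise convergence of indicators. The function $H$ is nondecreasing because $d(a,b)\le0$ for $a>b$. It is right-continuous because $d(a,b)\to0$ as $b\downarrow a$. So $H$ is a cdf, and $H(A)\le\overline P(A)$ when $A$ is an interval $(a,b]$ or the complement of one. Every set of order 2 is an interval or the complement of an interval, and is therefore a pointwise limit of such sets. Thus $H\in\mathcal O^2$.

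The remaining claims follow directly from the triangle inequality and the definition. ∎

Below I use that $\underline F,\overline F\in\mathcal I$, which follows from Lemma 2.1 with $\phi=\pm y$. In particular both are $d$-Lipschitz, and any $d$-Lipschitz function between them belongs to $\mathcal O^2$.

**Proof of Proposition 1.** The variance is continuous on $\mathcal I$, so its identified set is a compact interval. It equals $\min_t\int(y-t)^2dF$. Apply Lemma 2.1 to $\phi=\mp|y-t|$. The two integrals in the statement are then the minimum and the maximum of $\int(y-t)^2dF$ over $\mathcal I$. Exchanging two infima gives the lower endpoint.

The stated upper endpoint is a valid bound, since $\sup\inf\le\inf\sup$. Let $F^*$ maximize the variance, and let $t^*$ be its mean. The first-order condition gives $\int(y-t^*)^2d(F-F^*)\le0$ for all $F\in\mathcal I$. So the second integral at $t=t^*$ equals the variance of $F^*$. ∎

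**Proof of Proposition 2.** Take $F\in\mathcal I$, $b=Q_F(\tau')$, and any $a<Q_F(\tau)$. Then $F(a)<\tau$ and $F(b)\ge\tau'$, so $(a,b)$ meets the three constraints. Letting $a\uparrow Q_F(\tau)$ gives $\Delta(\tau,\tau')\le Q_F(\tau')-Q_F(\tau)$.

Conversely, let $(a,b)$ meet the constraints, and put
$$H(y)=\max\{\underline F(y),\ \tau'-d(y,b)\}.$$
Since $\tau'-d(y,b)\le\overline F(b)-d(y,b)\le\overline F(y)$, Lemma 4 gives $H\in\mathcal O^2$. Also $H(a)<\tau$ and $H(b)\ge\tau'$. Apply Theorem 1 to the span of $1(y\le a)$ and $1(y\le b)$. This gives $F\in\mathcal I$ that agrees with $H$ at $a$ and $b$, so $Q_F(\tau')-Q_F(\tau)<b-a$.

This proves the formula for the infimum. Exchanging $\tau$ and $\tau'$ gives the supremum. ∎

The proof of Theorem 4 uses the following theorem of Kellerer (1984). For Borel probability measures $\alpha,\beta$ on Polish spaces and a bounded Borel function $h$, the supremum of $\int h\,d\pi$ over couplings $\pi$ equals the infimum of $\int f_1\,d\alpha+\int f_2\,d\beta$ over integrable Borel functions with $f_1(z)+f_2(z')\ge h(z,z')$ everywhere.

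Call a pair $A_1,A_2\subseteq Z$ a *cover* if $z\to z'$ implies $z\in A_1$ or $z'\in A_2$.

**Lemma 5.** $M(J)$ is the infimum of $\alpha^+(A_1)+\alpha^-(A_2)$ over covers.

**Proof.** Every feasible $\pi$ has mass at most $\alpha^+(A_1)+\alpha^-(A_2)$ for every cover.

For the reverse inequality, regard $\alpha^\pm$ as measures on $\mathbb R^2$. Add an isolated point to each space, with masses chosen to make the two totals equal and positive. Let $h$ be the indicator of the Borel set $\{(z,z')\in Z\times Z:z\to z'\}$. The restriction of any coupling to this set is feasible for $M(J)$. So for $\varepsilon>0$, Kellerer's theorem, after rescaling, gives $f_1,f_2$ with $f_1(z)+f_2(z')\ge h(z,z')$ and total integral at most $M(J)+\varepsilon$.

Since $\inf f_1+\inf f_2\ge0$, we can shift a constant between the two functions to make both nonnegative. For each $t\in(0,1)$, the sets $A_1=Z\cap\{f_1>t\}$ and $A_2=Z\cap\{f_2\ge1-t\}$ form a cover. The average over $t$ of $\alpha^+(A_1)+\alpha^-(A_2)$ is at most $M(J)+\varepsilon$. ∎

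**Proof of Theorem 4.** *Part 1.* The parameter $\theta_J$ is continuous, so its identified set is a compact interval. By Lemma 3.4 and Theorem 2, the upper endpoint is $\sup_{\mathcal O^2}\theta_J$.

For $H\in\mathcal O^2$, let $S_H=\{(y,u)\in Z:H(y)<u\}$. Fubini's theorem gives
$$\theta_J(H)=\theta_J(\overline F)+\alpha^+(S_H)-\alpha^-(S_H),\qquad U(J)=\theta_J(\overline F)+\alpha^+(Z).$$
Therefore
$$U(J)-\theta_J(H)=\alpha^+(Z\setminus S_H)+\alpha^-(S_H).\tag{7}$$

Suppose $(a,u)\in S_H$ and $(a,u)\to(b,u')\in Z$. Then
$$H(b)\le H(a)+d(a,b)<u+d(a,b)\le u',$$
so $(b,u')\in S_H$. Hence $(Z\setminus S_H,S_H)$ is a cover. By Lemma 5, (7) is at least $M(J)$.

Conversely, given a cover $(A_1,A_2)$, define
$$H(y)=\min\Big\{\overline F(y),\ \inf_{(a,u)\in Z\setminus A_1}\big[u+d(a,y)\big]\Big\}.$$
For $(a,u)\in Z$ we have $u+d(a,y)>\underline F(a)+d(a,y)\ge\underline F(y)$. So $\underline F\le H\le\overline F$, and $H\in\mathcal O^2$ by Lemma 4. Two inclusions follow.

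- If $(y,u)\in Z\setminus A_1$, then $H(y)\le u$. So $Z\setminus S_H\subseteq A_1$, up to the graph of $H$, which is Lebesgue null.
- If $(y,u)\in S_H$, then $H(y)<u\le\overline F(y)$. So the infimum is below $u$, and some $z\in Z\setminus A_1$ satisfies $z\to(y,u)$. Hence $S_H\subseteq A_2$.

For this $H$, (7) is at most $\alpha^+(A_1)+\alpha^-(A_2)$. Lemma 5 now shows that the infimum of (7) over $\mathcal O^2$ is $M(J)$. This gives the upper endpoint. Replacing $J$ by $-J$ gives the lower endpoint.

*Part 2.* On $\mathcal I$, the mean is at least the mean of $\overline F$, which is positive. So the Gini coefficient is continuous, and its identified set is a compact interval $[\underline\gamma,\overline\gamma]$. Each $J_\gamma$ changes sign at most once, and
$$\theta_{J_\gamma}(F)=\theta_1(F)\,\{\text{Gini}(F)-\gamma\}.$$
Hence $\max_{\mathcal I}\theta_{J_\gamma}=U(J_\gamma)-M(J_\gamma)$ has the sign of $\overline\gamma-\gamma$. Likewise $\min_{\mathcal I}\theta_{J_\gamma}=M(-J_\gamma)-U(-J_\gamma)$ has the sign of $\underline\gamma-\gamma$. ∎

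**Proof of Proposition 3.** Let $L=\sup|J|$. For $F$ supported on $[0,1]$, we have $\theta_J(F)=\int_0^1\Psi(F(y))\,dy$. Since $\Psi$ is $L$-Lipschitz and $F$ is monotone, this differs from $n^{-1}\sum_{i=0}^{n-1}\Psi(F(y_i))$ by at most $L/n$.

Given $F\in\mathcal I$, the integers $k_i=\lfloor nF(y_i)\rfloor$ are feasible, because $k_j-k_i\le\lceil n\,d(y_i,y_j)\rceil\le D_{ij}$. So $B_n\ge\max_{\mathcal I}\theta_J-2L/n$, and $2/n\le\eta+1/n$.

Conversely, given feasible $(k_i)$, put $H(y)=\min_i\{k_i/n+d(y_i,y)\}$. This function is $d$-Lipschitz, and
$$k_j/n-\eta\le H(y_j)\le k_j/n\quad\text{for all }j.$$
Outcomes lie in $[0,1]$, so $d(y_{-1},y)=-d(y,y_{-1})$ equals $0$ for $y<0$ and $1$ for $y\ge1$. Hence $G=H-H(y_{-1})$ belongs to $\mathcal O^2$. Since $H(y_{-1})\in[-\eta,0]$, we get $|G(y_j)-k_j/n|\le\eta$. By Theorem 2, $B_n\le\max_{\mathcal I}\theta_J+(\eta+1/n)L$.

Finally, introduce the binary variables $z_{ik}=1(k_i\ge k)$, fixed at $1$ for $k\le0$ and at $0$ for $k>n$. The objective is affine in these $O(n^2)$ variables. The endpoint conditions fix some of them, and the other constraints are $z_{i,k+1}\le z_{ik}$ and $z_{jk}\le z_{i,k-D_{ij}}$. Maximizing an affine function of binary variables under constraints of the form $z\le z'$ is the maximum closure problem. It is solved by one minimum cut in a graph with one node per variable, plus a source and a sink (Picard 1976). ∎
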